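# Nonparametric recursive quantile estimation with limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a quantile of $Y=m(X)$, where $m:\mathbb R^d\to\mathbb R$ is $(p,C)$-smooth, $X$ has an unknown distribution with $\mathbf E e^{\|X\|}<\infty$, and $Y$ has a bounded density which is bounded away from zero near the quantile. An estimate may evaluate $m$ at $n$ points, make one pass through $N\ge n$ observations of $X$, and keep $B$ bits between observations. If $B$ exceeds a constant multiple of $\log N$, the minimax rate in probability is, up to powers of $\log N$,
$$N^{-1/2}+n^{-1/2-p/d}+n^{-1/2}\big(n/(BN)\big)^{p/(p+d)}.$$
A multilevel Robbins-Monro type estimate attains it. For $p>d$ the exact rate is $N^{-1/2}+\log^p(n)\,n^{-1/2-p/d}$, and $O(\log N)$ bits suffice.

*AMS classification:* Primary 62G05; secondary 62G20, 62L20.

*Key words and phrases:* Quantile estimation, importance sampling, minimax rate, limited memory, Robbins-Monro procedure.

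## 1 Introduction

Let $Y$ have distribution function $G$, fix $\alpha\in(0,1)$, and put $q_\alpha=\inf\{y:G(y)\ge\alpha\}$. Suppose that $Y$ has a bounded density which is bounded away from zero near $q_\alpha$. The sample quantile of $n$ independent copies of $Y$ has an error of order $n^{-1/2}$. Suitable versions of the recursion of Robbins and Monro (1951) reach this order while storing only a few numbers, see Tierney (1983).

Faster rates are possible in a simulation model $Y=m(X)$ with a smooth function $m$ that is costly to evaluate. Kohler, Krzyżak and Walk (2014) combined the recursion with importance sampling based on an approximation of $m$, for instance a spline. For smoothness $0<p\le d$ and an unknown distribution of $X$ with an exponential moment, they obtained the rate
$$\log^{3+p/2}(n)\cdot n^{-1/2-p/(2d)}.\tag{1}$$
Their estimate uses $O(n)$ evaluations of $m$ and at least $n^2/2$ observations of $X$. Its spline occupies memory of order $n$, so the reason for working recursively is lost. They point this out, and they reduce the memory to order $\sqrt n$ by doubling the required smoothness.

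Non-recursive estimates based on a stored surrogate of $m$ were studied by Enss et al. (2016), Kohler et al. (2018) and Kohler and Tent (2020). The last paper reaches $n^{-1/2-p/d}$, up to a logarithmic factor, for a known distribution of $X$. For Lipschitz functions under additional level set assumptions, see Bernard et al. (2021) and Gu and Rey (2024).

In this article we treat evaluations, observations and memory as three separate resources. We determine the optimal rate as a function of all three, up to logarithmic factors. For $(p,C)$-smooth $m$, under the moment and density conditions above, this has the following consequences.

* With $n$ evaluations, $n^2$ observations and only $O(\log n)$ bits, (1) is improved for every $p\le d$. For $p<d$ the exponent $p/(2d)$ becomes $p/(p+d)$, which is optimal for these resources.
* With polynomially many observations and $O(\log n)$ bits, the rate is $\log^p(n)\,n^{-1/2-p/d}$ for every $p>0$. No additional memory or observations improve its order in the minimax sense.
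* For $p>d$ logarithmic memory is as good as unlimited memory. For $p<d$ there is a polynomial trade-off between memory and observations.

Thus the exponent $1/2+p/d$ is not itself new. The contributions are its attainment with logarithmic memory and the upper and lower bounds for the trade-off.

The estimate uses the multilevel decomposition of Heinrich (1998) and Giles (2008), which Frikha (2016) and Crépey, Frikha and Louzi (2023) combined with stochastic approximation. Exact evaluations are spent mainly near the threshold, as in Kohler and Tent (2020) and Elfverson, Hellman and Målqvist (2016). Sign steps in stochastic approximation go back to Fabian (1960).

In the lower bound, the first two terms come from classical arguments, the second from that of Bakhvalov (1959). The memory term uses the paired cells of Paninski (2008). The closest result we know is the memory bound for uniformity testing of Diakonikolas et al. (2019); see Berg, Ordentlich and Shayevitz (2023) for a survey of that area. In our problem the algorithm can also query the hidden signs through $m$. We control these queries with an inequality of Hadar et al. (2019), which builds on Liu, Cuff and Verdú (2017).

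We write $\|\cdot\|$ for the Euclidean norm and $I_A$ for an indicator. Let $p=k+s$ with $k\in\mathbb N_0$ and $0<s\le1$. A function is $(p,C)$-smooth if its partial derivatives of order $k$ exist and are Hölder continuous with exponent $s$ and constant $C$. The letter $c$ denotes positive constants which depend only on $p,d,\alpha,C$ and may change from line to line.

Section 2 contains the results, and Sections 3 and 4 contain the proofs.

## 2 Main results

For $p>0$ and $C\ge1$ let $\mathcal P(p,C)$ be the class of pairs $(m,\mu)$, with $\mu$ the distribution of $X$, such that

* **(A1)** $m$ is $(p,C)$-smooth, and its derivatives of orders $0,\dots,k$ at the origin are bounded by $C$ in modulus;
* **(A2)** $\mathbf E e^{\|X\|}\le C$;
* **(A3)** $m(X)$ has a density $g\le C$, and $g\ge1/C$ on $[q_\alpha-1/C,\,q_\alpha+1/C]$.

An *$(n,N,B)$-procedure* receives independent observations $X_1,\dots,X_N$ from $\mu$, one at a time. Between observations it keeps only a state in $\{0,1\}^B$. At time $t$ it may perform any measurable computation with $t$, its state, $X_t$ and fresh random numbers. This may include exact evaluations of $m$ at adaptively chosen points. At time $N$ it returns a real number. It makes at most $n$ evaluations in total, for every $m$ satisfying (A1) and every input sequence.

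Our estimate has a parameter $S\in\mathbb N$, the number of cubes on which $m$ is approximated at any one time.

**Surrogates.** For $\ell\in\mathbb N_0$ put
$$\delta_\ell=2^{-p\ell},\qquad R_\ell=\lceil p\ell\rceil+1,\qquad D_\ell=[-R_\ell,R_\ell)^d .$$
Divide $D_\ell$ into $K_\ell=(2^{\ell+1}R_\ell)^d$ dyadic cubes $a+2^{-\ell}[0,1)^d$. On such a cube let $m_\ell$ be the polynomial of degree at most $k$ in each variable which interpolates the rounded values $\delta_\ell\lfloor m/\delta_\ell\rfloor$ at the nodes $a+2^{-\ell}\{0,\frac1{k+1},\dots,\frac k{k+1}\}^d$.

Split the cubes, in lexicographic order, into $M_\ell=\lceil K_\ell/S\rceil$ groups of at most $S$ cubes. Denote the unions of the groups by $A_{\ell,1},\dots,A_{\ell,M_\ell}$, and put $A_{\ell,0}=\mathbb R^d\setminus D_\ell$.

**Estimation of $G(z)$.** Given $z\in\mathbb R$, $\varepsilon>0$ and $L\in\mathbb N_0$, let
$$f(x)=I_{\{m(x)\le z\}},\qquad f_\ell(x)=I_{\{x\in D_\ell,\ m_\ell(x)\le z\}},\qquad f_{-1}=0 .$$
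Define $w(x)=(1+\lfloor|m_L(x)-z|/\delta_L\rfloor)^2$ on $D_L$ and $w=1$ elsewhere. Put $W_L=\sum_{\ell=0}^L\sqrt{\delta_\ell M_\ell}$. Let $T_\ell$ and $T$ be the smallest numbers in $\{1,2,4,\dots\}$ with
$$T_\ell\ge\varepsilon^{-2}W_L\sqrt{\delta_\ell/M_\ell},\qquad T\ge\varepsilon^{-2}\delta_L .$$
Then set
$$
\begin{aligned}
\hat G_{\varepsilon,L}(z)={}&\sum_{\ell=0}^L\sum_{i=1}^{M_\ell}\frac1{T_\ell}\sum_{t=1}^{T_\ell}\big((f_\ell-f_{\ell-1})I_{A_{\ell,i}}\big)(X_{\ell,i,t})\\
&+\sum_{i=0}^{M_L}\frac1T\sum_{t=1}^T I_{\{U_{i,t}\le1/w(X'_{i,t})\}}\big(w\,(f-f_L)I_{A_{L,i}}\big)(X'_{i,t}).
\end{aligned}\tag{2}
$$
Each $X_{\ell,i,t}$ and $X'_{i,t}$ is a new observation, and the $U_{i,t}$ are independent and uniform on $[0,1]$.

The sums are formed in the order written. An innermost sum needs only the polynomials on the cubes of one group and on their parent cubes. These are computed when that sum starts and deleted when it ends. Apart from this, $m$ is evaluated only at those $X'_{i,t}\in A_{L,i}$ for which $U_{i,t}\le1/w(X'_{i,t})$.

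**Recursion.** Let $\Lambda_n=\log^d(n)$ if $p<d$, $\Lambda_n=\log^{d+2}(n)$ if $p=d$, and $\Lambda_n=0$ if $p>d$. Define
$$r=r(n,N,S)=N^{-1/2}+\log^p(n)\,n^{-1/2-p/d}+n^{-1/2}\Big(\frac{\Lambda_n\,n}{SN}\Big)^{p/(p+d)},\tag{3}$$
$$\eta_j=(3/2)^jr,\qquad\varepsilon_j=(3/2)^{j/2}r,\qquad L_j=\min\{\ell\in\mathbb N_0:\delta_\ell\le(3/2)^{j/4}r\sqrt n\}.$$
Let $j^*$ be the smallest $j\ge1$ with $\eta_j\ge\log n$. Start from $Z_{j^*}=0$ and, counting downwards, compute
$$Z_{j-1}=Z_j-\eta_j\cdot\operatorname{sign}\big(\hat G_{\varepsilon_j,L_j}(Z_j)-\alpha\big)\qquad(j=j^*,\dots,1),\tag{4}$$
where $\operatorname{sign}(0)=1$. Halt early if an $(n+1)$-th evaluation or an $(N+1)$-th observation is requested. The estimate $\hat q_{n,N,S}$ is the last iterate computed. It depends on $p$, but not on $C$.

**Theorem 1** *Let $p>0$, $C\ge1$ and $\gamma=\min\{1/2,\,d/(4p)\}$. There is a constant $c$ such that, for all integers $N\ge n\ge3$ and $S\ge1$, the estimate $\hat q_{n,N,S}$ is an $(n,N,\lceil cS\log N\rceil)$-procedure and*
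$$\sup_{\mathcal P(p,C)}\mathbf P\big\{|\hat q_{n,N,S}-q_\alpha|>x\cdot r(n,N,S)\big\}\le c\,(x^{-\gamma}+n^{-1/3})\qquad(x\ge1).$$

**Theorem 2** *Let $p>0$. There are $C_0,c>0$, depending only on $p,d,\alpha$, such that the following holds for $C\ge C_0$ and all integers $N\ge n\ge3$ and $B\ge1$. Every $(n,N,B)$-procedure $\hat q$ satisfies*
$$\sup_{\mathcal P(p,C)}\mathbf P\Big\{|\hat q-q_\alpha|\ge c\Big(N^{-1/2}+\log^p(n)\,n^{-1/2-p/d}+\frac{n^{-1/2}}{\log^{3/2}(n)}\Big(\frac n{BN}\Big)^{p/(p+d)}\Big)\Big\}\ge\frac14 .$$

Inserting $S=1$ into (3) gives the following rates.

**Corollary 1** *Let $m$ be $(p,C)$-smooth and $\mathbf Ee^{\|X\|}<\infty$. Let $m(X)$ have a bounded density which is bounded away from zero near $q_\alpha$. Then*
$$|\hat q_{n,n^2,1}-q_\alpha|=\begin{cases}O_{\mathbf P}\big(\log^{pd/(p+d)}(n)\,n^{-1/2-p/(p+d)}\big),&p<d,\\ O_{\mathbf P}\big(\log^{1+d/2}(n)\,n^{-1}\big),&p=d,\\ O_{\mathbf P}(n^{-1}),&p>d.\end{cases}$$
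*For $N=\lceil n^{2+2p/d}\rceil$ and every $p>0$,*
$$|\hat q_{n,N,1}-q_\alpha|=O_{\mathbf P}\big(\log^p(n)\,n^{-1/2-p/d}\big).$$
*All these estimates keep $O(\log n)$ bits.*

**Remark 1.** For $p>d$ the two theorems agree up to constants. For $p\le d$ the first two terms agree up to constants, and a logarithmic gap remains in the third. For example, let $p<d$ and ignore logarithms. The rate $n^{-1/2-p/d}$ is then attainable exactly when $N\gtrsim n^{1+2p/d}$ and $BN\gtrsim n^{2+p/d}$. With the least possible number of observations, $n^{1-p/d}$ bits are necessary and sufficient.

**Remark 2.** The budgets need not be known in advance. Run an estimate from Corollary 1 successively for $n=4,8,16,\dots$ and always report the latest result. The resources used and the rates keep their orders. Since $r\le cn^{-2/5}$, Theorem 1 with $x=n^{1/5}$ and the Borel-Cantelli lemma show that this sequence converges to $q_\alpha$ almost surely.

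**Remark 3.** The theorem of Kohler, Krzyżak and Walk (2014) is stated for measurable $m$ and a given surrogate. The surrogate has error at most $\delta=2\log^{p+1}(n)\,n^{-p/d}$ on $D=[-\log n,\log n]^d$, where $0<p\le d$. The recursion (4) improves (1) in that setting too.

Use the given surrogate as the only level in (2), with $D$ and $\delta$ in place of $D_L$ and $\delta_L$, and without splitting into groups. Take $\lceil\varepsilon^{-2}\rceil$ observations for the first line and $\lceil\varepsilon^{-2}\delta\rceil$ for the second. Because $\mu(D^c)\le C/n\le C\delta$, the first two steps of Section 3 give an unbiased estimate with variance at most $c\varepsilon^2$. It uses at most $c(1+\varepsilon^{-2})$ observations and on average at most $c(1+\varepsilon^{-2}\delta^2)$ evaluations. Hence (10) below holds with $N=n^2$ and $r=n^{-1}+\delta/\sqrt n$. The fifth step of Section 3 then yields the rate
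$$n^{-1}+\log^{p+1}(n)\,n^{-1/2-p/d},$$
which is of smaller order than (1).

## 3 Proof of Theorem 1

Taylor's formula and (A1) give $|m(x)|\le c(1+\|x\|)^p$. Together with (A2) this implies $|q_\alpha|\le c$. Moreover, (3) shows that $n^{-1/2-p/d}\le r\le cn^{-2/5}$, so that
$$j^*\le c\log n,\qquad L_j\le c\log n,\qquad\eta_{j^*}\le c\log n .$$

*Step 1: the surrogates.* On a cube of level $\ell$, the function $m$ differs by at most $c\delta_\ell$ from its Taylor polynomial of degree $k$. Interpolation reproduces this polynomial. The norm of the interpolation operator does not depend on the cube, and rounding changes the data by at most $\delta_\ell$. Hence $|m-m_\ell|\le c_1\delta_\ell$ on $D_\ell$ for some constant $c_1$. By (A2), $\mu(D_\ell^c)\le Ce^{-R_\ell}\le C\delta_\ell$.

If $x\in D_\ell$ and $f(x)\ne f_\ell(x)$, then $z$ lies between $m(x)$ and $m_\ell(x)$. Both values are therefore within $c_1\delta_\ell$ of $z$. Using $g\le C$ we obtain, uniformly in $z$,
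$$\mathbf E|f-f_\ell|(X)\le c\delta_\ell,\qquad\mathbf E|f_\ell-f_{\ell-1}|(X)\le c\delta_\ell,\qquad w\,|f-f_L|\le(1+c_1)^2 .\tag{5}$$
On $D_L$ we also have $1+|m-z|/\delta_L\le(2+c_1)\sqrt w$. Thus
$$\mathbf E\frac1{w(X)}\le C\delta_L+(2+c_1)^2C\int\frac{dy}{(1+|y-z|/\delta_L)^2}\le c\delta_L .\tag{6}$$

*Step 2: accuracy and cost of (2).* The function $f_\ell-f_{\ell-1}$ vanishes outside $D_\ell$. So the first line of (2) has expectation $\mathbf Ef_L(X)$, and the second has expectation $\mathbf E(f-f_L)(X)$. All summands are independent, and the sets belonging to one level are disjoint. By (5),
$$\mathbf E\hat G_{\varepsilon,L}(z)=G(z),\qquad\mathbf{Var}\,\hat G_{\varepsilon,L}(z)\le\sum_{\ell=0}^L\frac{c\delta_\ell}{T_\ell}+\frac{\mathbf E(w|f-f_L|)(X)}T\le c\varepsilon^2 .\tag{7}$$
Note that $\sum_{\ell\le L}M_\ell\le\sum_{\ell\le L}K_\ell\le2K_L$ and $\delta_LM_L\le W_L^2$. The number of observations used is therefore
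$$\sum_{\ell=0}^LM_\ell T_\ell+(M_L+1)T\le4K_L+6\varepsilon^{-2}W_L^2 .\tag{8}$$
Computing the polynomials takes at most $5(k+1)^dK_L$ evaluations. The second line of (2) takes $T\,\mathbf E\{1/w(X)\}$ further evaluations on average. By (6), the expected total is at most
$$c\,(K_L+\varepsilon^{-2}\delta_L^2).\tag{9}$$

*Step 3: cost of the recursion.* We show that, without early halting, iteration $j$ of (4) uses
$$\begin{aligned}&\text{at most }c\big(1+N(2/3)^{\gamma j}\big)\text{ observations, and}\\&\text{on average at most }c\big(1+n(2/3)^{\gamma j}\big)\text{ evaluations.}\end{aligned}\tag{10}$$
Write $L=L_j$. The definition of $L_j$ gives $\varepsilon_j^{-2}\delta_L^2\le n(2/3)^{j/2}$.

If $L=0$, then $K_L$ and $W_L$ are bounded. If $L>0$, then $\delta_L>2^{-p}(3/2)^{j/4}r\sqrt n$. As $r\sqrt n\ge\log^p(n)\,n^{-p/d}$, it follows that
$$K_L\le c\log^d(n)\,\delta_L^{-d/p}\le c\,n\,(2/3)^{jd/(4p)} .$$
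Next, $M_\ell\le1+K_\ell/S$ and $\delta_\ell K_\ell\le c(\ell+1)^d2^{(d-p)\ell}$. Summing the square roots, separately for $p<d$, $p=d$ and $p>d$, yields
$$W_L^2\le c\big(1+\Lambda_n\,\delta_L^{1-d/p}/S\big).$$
For $p\le d$ and $L>0$ we have $\delta_L^{1-d/p}\le c(r\sqrt n)^{1-d/p}$. The third term of (3) gives $\Lambda_n/S\le(N/n)(r\sqrt n)^{1+d/p}$, and the first term gives $1\le Nr^2$. In all cases, therefore,
$$W_L^2\le cNr^2,\qquad\varepsilon_j^{-2}W_L^2\le cN(2/3)^j .\tag{11}$$
Now (10) follows from (8), (9) and $n\le N$.

*Step 4: memory.* By (11) and $\varepsilon_j^{-2}\le N$, the numbers $T_\ell$ and $T$ are at most $cN^{3/2}$. Between observations it suffices to keep the following.

* The signs found so far in (4). These are at most $j^*$ bits, and they determine the current iterate.
* The loop indices and the number of evaluations made, which take $O(\log N)$ bits.
* The running sum in (2). It is an integer multiple of $1/\max\{T,T_0,\dots,T_L\}$, and by (5) its modulus is at most $cN$.
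* The integers $\lfloor m/\delta_\ell\rfloor$ at the nodes of at most $2S$ cubes. Each has modulus at most $cR_L^p2^{pL}\le n^c$.

Altogether these are at most $cS\log N$ bits.

*Step 5: the error bound.* By enlarging $c$ we may assume that $n$ is so large that $|q_\alpha|\le3\log n\le3\eta_{j^*}$. Consider the recursion without early halting, and the events
$$E_j=\big\{|\hat G_{\varepsilon_j,L_j}(Z_j)-G(Z_j)|<\min\{\eta_j,1\}/C^2\big\}.$$
Condition on $Z_j$ and apply (7) and Chebyshev's inequality. This gives
$$\mathbf P(E_j^c)\le c\varepsilon_j^2(\eta_j^{-2}+1)=c\big((2/3)^j+r\eta_j\big).\tag{12}$$

Suppose that $E_j$ occurs and $|Z_j-q_\alpha|\le3\eta_j$. If $|Z_j-q_\alpha|\ge\eta_j$, then (A3) gives $|G(Z_j)-\alpha|\ge\min\{\eta_j,1\}/C^2$. The step in (4) then points towards $q_\alpha$, and $|Z_{j-1}-q_\alpha|\le2\eta_j$. If $|Z_j-q_\alpha|<\eta_j$, the same bound holds whatever the direction of the step. Since $2\eta_j=3\eta_{j-1}$, induction shows that
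$$|Z_i-q_\alpha|\le3\eta_i\quad\text{on}\quad\bigcap_{i<j\le j^*}E_j\qquad(0\le i\le j^*).$$

By (10) and Markov's inequality, the procedure halts before computing $Z_i$ with probability at most $c\big(j^*/n+(2/3)^{\gamma i}\big)$. If it does compute $Z_i$, its output differs from $Z_i$ by at most $\sum_{j\le i}\eta_j\le3\eta_i$. We sum (12) over $i<j\le j^*$ and use $r\eta_{j^*}\le cn^{-1/3}$ to conclude that
$$\mathbf P\big\{|\hat q_{n,N,S}-q_\alpha|>6(3/2)^ir\big\}\le c\big((2/3)^{\gamma i}+n^{-1/3}\big).$$
This also holds for $i>j^*$, since the error never exceeds $6\eta_{j^*}$. For $x\ge6$ choose the largest $i$ with $6(3/2)^i\le x$. For $x<6$ the assertion is trivial. $\square$

## 4 Proof of Theorem 2

In this section constants depend only on $p,d,\alpha$. It suffices to prove the bound for each of the three terms separately. Let $\mathrm{KL}$ denote the Kullback-Leibler divergence. Pinsker's inequality and the triangle inequality imply the following.

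**(T)** If $\mathrm{KL}(P^\pm\|P^0)\le1/18$ for some $P^0$, then the two error probabilities of any test between $P^+$ and $P^-$ add up to at least $2/3$.

We also need the following result. It is inequality (10) in the arXiv version of Hadar et al. (2019), a consequence of their Theorems 4 and 5.

**Lemma 1** *Let $(\sigma_j,\xi_j)$, $j=1,\dots,K$, be independent pairs of uniform random signs with correlation $\varrho\in[-1,1]$. One party knows $\sigma$ and another knows $\xi$. They exchange messages, each depending on the sender's input, the earlier messages and private randomness. Let $\Pi$ be the transcript and $P^\varrho_{\sigma,\Pi}$ the law of $(\sigma,\Pi)$. Then*
$$\mathrm{KL}(P^\varrho_{\sigma,\Pi}\|P^0_{\sigma,\Pi})\le\varrho^2\,\mathrm I(\Pi;\sigma,\xi)\le\varrho^2\,\mathrm{Ent}(\Pi),$$
*where the mutual information and the entropy are computed under correlation $\varrho$.*

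Choose $\varphi\in C^\infty(\mathbb R^d)$ with compact support in $(0,1)^d$ and $\varphi=1$ on $[1/4,3/4]^d$. Put
$$\psi(x)=(2x^{(1)}-1/2)\varphi(x),\qquad m^*(x)=(\psi-\alpha\varphi)(x+\mathbf 1),$$
where $\mathbf 1=(1,\dots,1)$. Let $U$ be uniform on $[1/4,3/4]^d$. Then $\psi(U)$ is uniform on $[0,1]$, and $m^*(U-\mathbf 1)$ is uniform on $[-\alpha,1-\alpha]$. Write $a=\min\{\alpha,1-\alpha\}$.

*Step 1: the term $N^{-1/2}$.* Take $m=m^*$ and $\rho=\pm\alpha(1-\alpha)/(4\sqrt N)$. Let $\mu$ have density $1+\rho/\alpha$ on $\{m^*\le0\}$ and $1-\rho/(1-\alpha)$ elsewhere, relative to the law of $U-\mathbf 1$. Then $1/2\le g\le2$ on $[-\alpha,1-\alpha]$ and $G(0)=\alpha+\rho$. So $|\rho|/2\le|q_\alpha|\le a/2$, and $q_\alpha$ and $\rho$ have opposite signs. Both pairs $(m,\mu)$ belong to $\mathcal P(p,C)$ for large $C$.

The divergence of the law of $N$ observations from their law for $\rho=0$ is at most $N\rho^2/(\alpha(1-\alpha))\le1/64$. Apply (T) to the test based on the sign of $\hat q$. For one of the two pairs, the error is at least $|\rho|/2$ with probability at least $1/3$.

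*Step 2: a family of models.* Let $K\ge2$, $0<h\le c_0\log(K)\,K^{-1/d}$ and $\delta=h^p$. Here $c_0$ is so small that $3\sqrt d\,c_0\le p/(2d)$ and $\delta\le a$ for all $K\ge2$. Choose $2K$ disjoint cubes $x_{j,b}+(0,h)^d$ in $[0,3K^{1/d}h]^d$, indexed by $j\le K$ and $b\in\{-1,1\}$. For $\sigma\in\{-1,1\}^K$ put
$$m_\sigma(x)=m^*(x)+\delta\sum_{j,b}b\,\sigma_j\,\psi\Big(\frac{x-x_{j,b}}h\Big).$$
The summands are supported in disjoint cubes, have Hölder constants independent of $h$, and vanish near the origin. So (A1) holds for large $C$. Each value $m_\sigma(x)$ depends on at most one coordinate of $\sigma$, whose index is determined by $x$.

Let $X=U-\mathbf 1$ with probability $1-\delta/4$ (first type), and $X=x_{J,b}+hU$ with probability $\delta/4$ (second type). The pair $(J,b)$ is independent of $U$, and its law is specified later. Condition (A2) holds because
$$\mathbf Ee^{\|X\|}\le e^{\sqrt d}+\delta K^{3\sqrt d\,c_0}\le c .$$

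Put $\tau=\mathbf E\{b\sigma_J\}$. The law of $m_\sigma(X)$ is
$$\Big(1-\frac\delta4\Big)\mathrm{Unif}[-\alpha,1-\alpha]+\frac{\delta(1+\tau)}8\,\mathrm{Unif}[0,\delta]+\frac{\delta(1-\tau)}8\,\mathrm{Unif}[-\delta,0].$$
Denote its distribution function by $G_\tau$ and its $\alpha$-quantile by $q(\tau)$. Its density lies between $3/4$ and $2$ on $[-\alpha,1-\alpha]$, and $|G_\tau(0)-\alpha|\le\delta/4$. Hence $|q(\tau)|\le\delta/2$, and (A3) holds for large $C$.

For $\tau>\tau'$ and $|z|\le\delta/2$ we have
$$G_{\tau'}(z)-G_\tau(z)=\frac{\delta(\tau-\tau')}8\Big(1-\frac{|z|}\delta\Big)\ge\frac{\delta(\tau-\tau')}{16}.$$
Taking $z=q(\tau')$ gives $q(\tau)-q(\tau')\ge\delta(\tau-\tau')/32$. From now on we use the test which decides that $\tau>0$ if and only if $\hat q>q(0)$. For $\tau\neq0$,
$$\text{a wrong decision implies}\quad|\hat q-q(\tau)|\ge\delta|\tau|/32 .\tag{13}$$

*Step 3: the term $\log^p(n)\,n^{-1/2-p/d}$.* Take $K=1200n$, $h=c_0\log(K)\,K^{-1/d}$ and $\rho=1/(5\sqrt n)$. Let $b=1$ and let $J$ be uniform, so that $\mu$ does not depend on $\sigma$. Under $P^\pm$ let the $\sigma_j$ be independent with mean $\pm\rho$, and under $P^0$ with mean $0$.

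The procedure learns at most $n$ coordinates of $\sigma$. Reveal further coordinates until it has learned exactly $n$. Given the observations and the random numbers, the revealed signs are independent with the respective mean, and they determine $\hat q$. The divergences of their laws from that under $P^0$ are at most $n\rho^2=1/25$. By (T), the test decides for the wrong one of $P^+,P^-$ with probability at least $1/3$ under one of them.

Since $\tau=K^{-1}\sum_j\sigma_j$, Chebyshev's inequality gives $P^\pm\{\pm\tau<\rho/2\}\le4/(K\rho^2)=1/12$. By (13), for some $\sigma$ the error is at least
$$\delta\rho/64\ge c\log^p(n)\,n^{-1/2-p/d}$$
with probability at least $1/4$.

*Step 4: parameters for the memory term.* Put $r_3=n^{-1/2}(n/(BN))^{p/(p+d)}$. If $BN\ge n^{2+p/d}$, then $r_3\le n^{-1/2-p/d}$. If $B\ge n$, then
$$r_3\le n^{-1/2}N^{-p/(2p+d)}=\big(n^{-1/2-p/d}\big)^{d/(2p+d)}\big(N^{-1/2}\big)^{2p/(2p+d)} .$$
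In both cases Steps 1 and 3 already give the claim. So assume $B\le n$ and $BN\le n^{2+p/d}$. Choose
$$K=\big\lceil2(BN/n)^{d/(p+d)}\big\rceil,\qquad h=c_0\log(2)\,K^{-1/d}.$$
Then
$$2\le K\le3n,\qquad\delta\ge c\,(n/(BN))^{p/(p+d)},\qquad BN\delta/K\le cn .\tag{14}$$

Let $\rho>0$ be small; it is fixed at the end. Under $P^\pm$ draw $\sigma$ uniformly. Given $\sigma$, let $J$ be uniform and let $b$ have conditional mean $\pm\rho\sigma_J$ given $J$. Thus $\tau=\pm\rho$ for every $\sigma$.

Cut the observations into $H$ consecutive blocks of length $\lceil K/\delta\rceil$, the last possibly shorter. By (14),
$$HB\le B+BN\delta/K\le cn .$$
Within a block, the number of observations of the second type with $J=j$ is binomial with mean at most $1/2$. It exceeds an integer $\kappa$ with probability at most $2^{-\kappa}$. Take $\kappa=\lceil\log_2(12HK)\rceil\le c\log n$. Then the event $E$ that none of these $HK$ numbers exceeds $\kappa$ has probability at least $11/12$.

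*Step 5: one sign per block and index.* Assume $\kappa\rho<1$. Let $\pi_\pm$ be the law of $\kappa$ independent signs with mean $\pm\rho$. At every point of $\{-1,1\}^\kappa$,
$$\frac{|\pi_+-\pi_-|}{\pi_++\pi_-}\le\tanh(\kappa\operatorname{artanh}\rho)\le\kappa\rho .$$
Consequently
$$Q_u=\frac{\pi_++\pi_-}2+u\,\frac{\pi_+-\pi_-}{2\kappa\rho}\qquad(u\in\{-1,1\})$$
are probability measures. If $u$ is a random sign with mean $\pm\kappa\rho$, a draw from $Q_u$ has law $\pi_\pm$. (This is the reduction to randomized response used by Kairouz, Oh and Viswanath (2015).)

On $E$ we may therefore generate the observations as follows. Given $\sigma$, draw independent signs $\xi_{i,j}$ ($i\le H$, $j\le K$) with means $\pm\kappa\rho\sigma_j$. Use an auxiliary uniform variable to draw a vector from $Q_{\xi_{i,j}}$. Its entries serve successively as the signs $b$ of those observations in block $i$ that are of the second type and have $J=j$.

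Now condition on the types, the indices $J$, the vectors $U$, the auxiliary variables and the random numbers of the procedure, at values for which $E$ holds. These variables are independent of $(\sigma,\xi)$ and have the same law under $P^+$ and $P^-$. The observations in block $i$ are then a fixed function of $\xi_i=(\xi_{i,j})_{j\le K}$. Let $P^0$ be the law under which $\sigma$ and all $\xi_i$ are independent and uniform.

*Step 6: the divergence.* Let $V_0$ be the initial state. For $0<i<H$ let $V_i$ be the state after block $i$, and let $V_H$ be the decision of the test. Each $V_i$ is a function of $(V_{i-1},\xi_i,\sigma)$. Given $\sigma$, the $\xi_i$ are independent under all three laws. The chain rule therefore gives
$$\mathrm{KL}\big(P^\pm_{\sigma,V_1,\dots,V_H}\big\|P^0_{\sigma,V_1,\dots,V_H}\big)=\sum_{i=1}^H\mathrm{KL}\Big(P^\pm_{\sigma,V_{i-1},V_i}\,\Big\|\,P^\pm_{\sigma,V_{i-1}}\otimes P^0_{V_i|\sigma,V_{i-1}}\Big).\tag{15}$$

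Fix $i$ and the sign $\pm$, and consider the following protocol.

1. The party knowing $\sigma$ privately draws $V_{i-1}$ from $P^\pm_{V_{i-1}|\sigma}$ and sends it.
2. The party knowing $\xi_i$ runs the procedure through block $i$, starting from this state. For each evaluation of $m_\sigma$ it sends the relevant index $j$ (or $j=1$ if there is none) and receives $\sigma_j$.
3. The second party sends $V_i$.

If the inputs have correlation $\pm\kappa\rho$, then $(\sigma,V_{i-1},V_i)$ has the first law in the $i$-th summand of (15). If the inputs are independent, it has the second law. By data processing and Lemma 1, this summand is at most $\kappa^2\rho^2\,\mathrm{Ent}(\Pi_i)$, where $\Pi_i$ is the transcript.

Let $\nu_i$ be the number of evaluations in block $i$. Precede each message of the second party by one bit which tells whether it is the last. This gives a prefix-free encoding of $\Pi_i$ with at most
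$$2B+1+\nu_i(\lceil\log_2K\rceil+2)$$
bits. Entropy is bounded by expected code length. With correlated inputs $\nu_i$ has the same law as under $P^\pm$, and $\sum_i\nu_i\le n$. Hence (15) is at most
$$c\,\kappa^2\rho^2\,(HB+n\log K)\le c\,\rho^2\,n\log^3(n).$$

Choose $\rho=c_2\,n^{-1/2}\log^{-3/2}(n)$, with $c_2$ so small that this bound is at most $1/18$ and $\kappa\rho<1$. By (T), the two conditional error probabilities of the test add up to at least $2/3$. Removing the conditioning, they add up to at least $\frac23\cdot\frac{11}{12}>\frac12$.

So for one of the two signs and some $\sigma$, the test is wrong with probability at least $1/4$. By (13) and (14), the error of $\hat q$ is then at least $\delta\rho/32\ge c\,r_3\log^{-3/2}(n)$. $\square$
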